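\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\centering}
\subsectionfont{\centering}

\newcommand{\md}{\mathrm{d}}
\newcommand{\pr}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Asymptotic Identifiability of Nonparametric Item Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric item response models describe test data without prescribing the shape of the response functions.
\cite{he2023}, extending \cite{douglas2001}, showed that these functions are asymptotically identifiable in a class that contains the usual parametric models.
That proof conditions on the exact value of a rest score, and it needs a local normal approximation and exponential tail bounds to do so.
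We prove the same theorem by comparing two models at a single cut score.
The only probabilistic estimate is Chebyshev's inequality.
The conclusion is uniform over all items and the whole trait range, and the two models need not share their asymptotes.
\end{abstract}

\noindent\textit{Keywords:} Nonparametric item response theory, identifiability, cut score.

\section{Introduction}

Item response theory (IRT) explains the answers to a test through a latent trait and one item response function (IRF) for each item.
Parametric models take the IRFs from a family such as the logistic curves, while nonparametric models impose only monotonicity or smoothness.
The latter have been developed both as a method of ordinal scaling \citep{mokken1982,sijtsma2002} and as a method of curve estimation \citep{ramsay1991,douglas1997}.
They also serve as a benchmark for the fit of parametric models \citep{douglascohen2001}.
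Such a comparison is informative only if the distribution of the responses determines the IRFs, at least approximately.

Results in this direction concern long tests.
\cite{stout1990} and \cite{junker1991} showed that the total score recovers the trait up to a change of scale, and \cite{ellis1997} studied the uniqueness of the latent variable behind an infinite sequence of items.
Once the distribution of the trait is fixed, one can ask about the IRFs themselves.
\cite{douglas2001} proved that two models with the same manifest distribution have IRFs that approach each other as the number of items grows.
\cite{he2023} obtained this conclusion under weaker conditions, which admit the normal ogive and four-parameter logistic models.
More recently, \cite{cui2026} established asymptotic identifiability in multidimensional models with an unknown latent distribution.
Their IRFs have a specified link function, so their theorem does not cover the class considered here.

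To our knowledge, the argument in \cite{he2023} is the only available proof for this class.
It studies the posterior distribution of the trait given that the rest score, the total on all items but one, takes one exact value.
Such events have probability of order $1/n$ on a test of $n$ items, and most of the work goes into controlling the division by this probability.

In this paper we avoid conditioning on scores.
We first show that the \emph{integrals} of the IRFs up to a trait level $t$ are asymptotically identified.
Of the two models, take the one with the lower expected score at $t$, and use that score as a cut.
In this model, almost everyone with trait below $t$ scores below the cut.
In the other model, almost everyone who scores below the cut has trait below $t$.
Since scores are observable, these two facts give an inequality between the integrals.
Counting incorrect answers in place of correct ones gives the opposite inequality.
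Averaging over short intervals then recovers the IRFs.

Two of the ingredients are familiar.
That the ordering of scores approximates the ordering of traits is the basis of the work of \cite{stout1990}, \cite{ramsay1991} and \cite{douglas1997}.
Passing from integrals to uniform convergence is a standard use of equicontinuity.
Our contribution is the comparison at one cut score, which makes these two facts sufficient.

Section \ref{sec:setup} gives the framework and the conditions.
Section \ref{sec:results} states the theorem and contains its entire proof.
Section \ref{sec:disc} records which parts of the conditions the proof uses.

\section{Set-up}\label{sec:setup}

We work with the triangular sequences of \cite{douglas2001} and \cite{he2023}.
For each test length $n$, let $\boldsymbol{Y}_n=(Y_{n,1},\ldots,Y_{n,n})$ be a vector of binary responses, and call its law $\mathcal{F}_n$ the manifest distribution.
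No relation between tests of different lengths is assumed.
A model for $\mathcal{F}_n$ is a joint law $\pr$ of a latent trait $\Theta$ and $\boldsymbol{Y}_n$ under which $\boldsymbol{Y}_n\sim\mathcal{F}_n$.
Its IRFs are
\[
P_{n,i}(\theta)=\pr(Y_{n,i}=1\mid\Theta=\theta),\qquad i=1,\ldots,n.
\]
We write $\pr^*$ and $P^*_{n,i}$ for a second model for $\mathcal{F}_n$, leaving the dependence of $\pr$ and $\pr^*$ on $n$ implicit.
Thus
\begin{equation}\label{eq:manifest}
\pr(A)=\pr^*(A)\quad\text{for every event $A$ determined by $\boldsymbol{Y}_n$.}
\end{equation}
By inclusion--exclusion, this is the same as requiring, as \cite{he2023} does, that the models agree on the probability of answering each subset of the items correctly.

\subsection{Conditions}

The following are Conditions 1--4 of \cite{he2023}.

\begin{condition}\label{cond:li}
The trait $\Theta$ is real valued, and $Y_{n,1},\ldots,Y_{n,n}$ are independent given $\Theta$.
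\end{condition}

\begin{condition}\label{cond:unif}
The trait $\Theta$ is uniformly distributed on $(0,1)$.
\end{condition}

Condition \ref{cond:unif} fixes the scale.
A trait with any continuous distribution satisfies it after being replaced by its percentile rank.

\begin{condition}\label{cond:slope}
Every $P_{n,i}$ is continuously differentiable on $(0,1)$.
Whenever $0<\alpha<\beta<1$, there are constants $0<m_{\alpha\beta}<M_{\alpha\beta}<\infty$ such that
$m_{\alpha\beta}<P'_{n,i}(\theta)<M_{\alpha\beta}$ for all $(n,i)$ and all $\theta\in[\alpha,\beta]$.
\end{condition}

In particular, every IRF is increasing on $(0,1)$.

\begin{condition}\label{cond:tail}
Every $P_{n,i}$ takes values in an interval $[\kappa_{n,i},\gamma_{n,i}]$ with $0\leqslant\kappa_{n,i}<\gamma_{n,i}\leqslant1$.
For each $\epsilon>0$ there are $l_\epsilon,u_\epsilon\in(0,1)$ such that, for all $(n,i)$,
\[
P_{n,i}(\theta)\leqslant\kappa_{n,i}+\epsilon\ \text{ if }\theta\leqslant l_\epsilon,
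\qquad
P_{n,i}(\theta)\geqslant\gamma_{n,i}-\epsilon\ \text{ if }\theta\geqslant u_\epsilon .
\]
\end{condition}

The conditions remain true when $m_{\alpha\beta}$ and $l_\epsilon$ are decreased and $M_{\alpha\beta}$ and $u_\epsilon$ are increased.
We may therefore use the same four constants for both sequences of models, and assume $l_\epsilon<u_\epsilon$.
The second sequence keeps its own asymptotes $\kappa^*_{n,i}$ and $\gamma^*_{n,i}$.

\subsection{Examples}

Let $\Phi$ be the standard normal distribution function.
On the scale of Condition \ref{cond:unif}, the usual models with a normal trait have IRFs
\[
P_{n,i}(\theta)=\kappa_{n,i}+(\gamma_{n,i}-\kappa_{n,i})\,G\big(a_{n,i}[\Phi^{-1}(\theta)-b_{n,i}]\big).
\]
The choice $G=\Phi$ with asymptotes $0$ and $1$ is the normal ogive model, and $G(x)=1/(1+e^{-x})$ is the four-parameter logistic model.
Propositions 1 and 2 of \cite{he2023} verify Conditions \ref{cond:slope} and \ref{cond:tail} for these models under uniform bounds on the parameters.
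We do not use those propositions.
The examples do show why the asymptotes should be allowed to differ between models: $\kappa_{n,i}$ and $1-\gamma_{n,i}$ are guessing and slipping probabilities, which are usually unknown.

\section{Results}\label{sec:results}

The following statement is Theorem 1 of \cite{he2023}.

\begin{theorem}\label{thm:main}
Let $\{P_{n,i}\}$ and $\{P^*_{n,i}\}$ be the IRFs of two sequences of models for the same manifest distributions $\{\mathcal{F}_n\}$.
If both sequences satisfy Conditions \ref{cond:li}--\ref{cond:tail}, then
\[
\lim_{n\to\infty}\ \max_{1\leqslant i\leqslant n}\ \sup_{\theta\in(0,1)}\big|P_{n,i}(\theta)-P^*_{n,i}(\theta)\big|=0 .
\]
\end{theorem}

\textit{Proof.}
Write $D_{n,i}=P_{n,i}-P^*_{n,i}$ and fix $\epsilon>0$.
Divide $(0,1)$ into $(0,l_\epsilon]$, $[u_\epsilon,1)$, and finitely many intervals between them, each of positive length at most $\epsilon/M_{l_\epsilon u_\epsilon}$.
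This partition does not depend on $(n,i)$.
Every IRF of either model varies by at most $\epsilon$ on each piece, by Condition \ref{cond:tail} for the two outer pieces and by Condition \ref{cond:slope} for the others.
Hence, on each piece $J$, the function $D_{n,i}$ is within $2\epsilon$ of its average:
\[
\sup_{\theta\in J}|D_{n,i}(\theta)|\leqslant 2\epsilon+\frac{1}{|J|}\left|\int_J D_{n,i}(\theta)\,\md\theta\right| .
\]
Theorem \ref{thm:int} below, applied at the two end points of $J$, shows that the last term tends to $0$ uniformly in $i$.
There are finitely many pieces, so $\limsup_{n}\max_i\sup_\theta|D_{n,i}(\theta)|\leqslant2\epsilon$.
As $\epsilon$ is arbitrary, the result follows. \hfill$\square$

\begin{theorem}\label{thm:int}
If two sequences of models for $\{\mathcal{F}_n\}$ satisfy Conditions \ref{cond:li}--\ref{cond:slope}, then for every $t\in[0,1]$,
\[
\lim_{n\to\infty}\ \max_{1\leqslant i\leqslant n}\left|\int_0^t\big[P_{n,i}(\theta)-P^*_{n,i}(\theta)\big]\,\md\theta\right|=0 .
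\]
\end{theorem}

\textit{Proof.}
The integral vanishes at $t=0$, and at $t=1$ it equals $\pr(Y_{n,i}=1)-\pr^*(Y_{n,i}=1)=0$.
So let $0<t<1$ and $0<h<\min\{t,1-t\}$.
Let $m>0$ be the lower bound on the slopes over $[t-h,t+h]$ given by Condition \ref{cond:slope}.
We show that for all $(n,i)$,
\begin{equation}\label{eq:bound}
\left|\int_0^t\big[P_{n,i}(\theta)-P^*_{n,i}(\theta)\big]\,\md\theta\right|\leqslant 2r,
\qquad\text{where}\quad r=h+\frac{1}{4nm^2h^2}.
\end{equation}
Letting $n\to\infty$ and then $h\downarrow0$ gives the theorem.

Fix $n$, and let $\bar Y$, $\bar P$ and $\bar P^*$ be the averages of $Y_{n,j}$, $P_{n,j}$ and $P^*_{n,j}$ over $j=1,\ldots,n$.
Since \eqref{eq:bound} is symmetric in the two models, we may assume $\bar P(t)\leqslant\bar P^*(t)$.
Take the cut score $c=\bar P(t)$.

\paragraph{Step 1.}
The functions $\bar P$ and $\bar P^*$ are increasing, with slope at least $m$ on $[t-h,t+h]$. Therefore
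\[
\bar P(\theta)\leqslant c-mh\ \text{ for }\theta\leqslant t-h,
\qquad
\bar P^*(\theta)\geqslant c+mh\ \text{ for }\theta\geqslant t+h .
\]
Given $\Theta=\theta$, the score $\bar Y$ has mean $\bar P(\theta)$ under $\pr$ and mean $\bar P^*(\theta)$ under $\pr^*$.
In both cases its variance is at most $1/(4n)$, by Condition \ref{cond:li}.
By Chebyshev's inequality, $\pr(\bar Y>c\mid\Theta=\theta)$ for $\theta\leqslant t-h$ and $\pr^*(\bar Y\leqslant c\mid\Theta=\theta)$ for $\theta\geqslant t+h$ are both at most $1/(4nm^2h^2)$.
The intervals $(t-h,t]$ and $(t,t+h)$ each have probability $h$, so
\begin{equation}\label{eq:cut}
\pr(\Theta\leqslant t,\ \bar Y>c)\leqslant r
\qquad\text{and}\qquad
\pr^*(\Theta>t,\ \bar Y\leqslant c)\leqslant r .
\end{equation}

\paragraph{Step 2.}
For any event $A$ determined by $\boldsymbol{Y}_n$, \eqref{eq:cut} and \eqref{eq:manifest} give
\begin{equation}\label{eq:chain}
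\pr(A,\ \Theta\leqslant t)-r
\ \leqslant\ \pr(A,\ \bar Y\leqslant c)
\ =\ \pr^*(A,\ \bar Y\leqslant c)
\ \leqslant\ \pr^*(A,\ \Theta\leqslant t)+r .
\end{equation}
Taking $A=\{Y_{n,i}=1\}$ and then $A=\{Y_{n,i}=0\}$, we obtain
\[
\int_0^tP_{n,i}\,\md\theta\leqslant\int_0^tP^*_{n,i}\,\md\theta+2r
\qquad\text{and}\qquad
\int_0^t(1-P_{n,i})\,\md\theta\leqslant\int_0^t(1-P^*_{n,i})\,\md\theta+2r .
\]
These two inequalities together are \eqref{eq:bound}. \hfill$\square$

\begin{remark}
The proof in \cite{he2023} inverts the mean rest-score curve of each model, which gives two grids of trait values that must be matched.
It bounds the probability of an exact rest score from below by a local normal approximation.
It then uses Hoeffding's inequality twice, to keep the posterior away from the end points and to concentrate it near a grid point.
None of these steps is needed above.
We never divide by the probability of a score, so Chebyshev's inequality is enough.
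We never show that $\bar P$ and $\bar P^*$ are close, but only ask which is larger at $t$.
Finally, \eqref{eq:chain} requires no independence between $A$ and $\bar Y$, so item $i$ stays in the score and one cut serves all the items.
\end{remark}

\begin{remark}
Near the end points, the proof in \cite{he2023} compares $P_{n,i}$ and $P^*_{n,i}$ with the same asymptotes $\kappa_{n,i}$ and $\gamma_{n,i}$.
Here the two outer intervals are treated like every other piece of the partition, and agreement of the asymptotes is a conclusion.
Indeed, letting $\theta\downarrow0$ and $\theta\uparrow1$ in Theorem \ref{thm:main} gives
$\max_i|\kappa_{n,i}-\kappa^*_{n,i}|\to0$ and $\max_i|\gamma_{n,i}-\gamma^*_{n,i}|\to0$.
\end{remark}

\section{Discussions}\label{sec:disc}

The asymptotic identifiability of nonparametric IRFs follows from one property of long tests: a cut score sorts examinees by their trait with few errors.
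The proof also shows that parts of the hypotheses can be dropped.
First, \eqref{eq:manifest} is needed only for the joint distribution of each item with the total score.
Second, local independence enters only through the variance of $\bar Y$.
Step 1 remains valid with $1/(4n)$ replaced by any bound on the conditional variances that tends to $0$, which is a form of the essential independence of \cite{stout1990}.
Third, the positive lower bound on the slopes is used only for the averages $\bar P$ and $\bar P^*$.
Individual IRFs may fail to be monotone, provided that $|P'_{n,i}|$ obeys the upper bound in Condition \ref{cond:slope} and Condition \ref{cond:tail} holds.

Theorem \ref{thm:main}, like the statement in \cite{he2023}, asserts no rate of convergence.
\cite{douglas2001} gives a rate under stronger assumptions, and we have not tried to recover it.

\end{document}
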